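# The Number of Linear Solves Needed for Bound-Constrained Systems: A Tight Bound for Randomized Methods at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many linear systems must be solved to find a root of a system of equations inside a box. A method may solve arbitrary symmetric saddle-point systems containing the Jacobian, with any scaling and in exact arithmetic. It may also use randomization and unlimited further computation. We construct underdetermined linear systems in $n$ variables, with a well-conditioned Gaussian Jacobian and an interior root at distance at least $n^{-n}$ from the boundary, on which $T\le cn$ solves leave a residual of at least $n^{-C(T+1)}$ with probability $9/10$. Finding a root therefore takes $\Theta(n)$ solves in the worst case, the same order as reading the whole Jacobian. For Gaussian systems with a nearly sparse approximate root we also give a matching algorithm. For fixed $\gamma>0$ and residual $\eta\le\exp(-n^\gamma)$, the optimal number of solves is $\Theta(\min\{n,\log(1/\eta)/\log n\})$.

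*Mathematics subject classification:* 90C60, 90C51, 65K05.
*Key words:* Bound constraints, Affine scaling, Degeneracy, Randomized methods, Lower bounds.

## 1. Introduction

This paper concerns the cost of solving

$$F(x)=0,\qquad x\in\Omega=[0,1]^n. \tag{1.1}$$

Interior methods for (1.1) rescale the variables and solve a linear model at each iteration. Bellavia, Macconi and Morini [3] use the scaling of Coleman and Li [6] in a trust-region method. Jia and Zhu [14] search along a scaled conjugate gradient path and obtain superlinear convergence under a nondegeneracy assumption.

The gradient of $\frac12\|F\|^2$ vanishes at a root, so nondegeneracy means that the root is interior. The resulting rate is asymptotic. It leaves open how long the slow phase can last when the root is close to the boundary. It also leaves open whether another scaling, an active-set strategy or randomization can shorten that phase.

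The question already arises for $F(x)=Ax-b$. Renegar's method [18] uses $O(\sqrt n)$ linear solves per digit. The randomized method of Lee and Sidford [15] replaces $n$ by the rank, up to logarithms. Fewer solves suffice at low accuracy [10, 13]. Vavasis and Ye [22] obtained an iteration bound independent of $b$, which was improved in [7].

The lower bounds known to us are of three kinds.

- Those in [1, 2, 21] apply to particular families of interior methods.
- Mulmuley's bounds [16] restrict the computation to an algebraic parallel model.
- Those in [4, 19, 20] allow arbitrary randomized computation, but access the matrix only through products.

The closest result is that of Braverman, Hazan, Simchowitz and Woodworth [4], who show that ill-conditioned linear regression needs order $n$ products. One linear solve disposes of that problem.

We prove a lower bound of order $n$ when exact solves are allowed, with no restriction on their scaling matrices. The Jacobian is Gaussian and has bounded condition number. The difficulty comes from a root whose distances to the faces of $\Omega$ lie on many scales, the situation that motivates the layered steps of [22]. Each solve uncovers only a bounded number of these scales on average. The bound reaches order $n$ at residual $n^{-\Theta(n)}$. It gives only a constant at inverse-polynomial accuracy.

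After adaptive products, the unobserved part of a Gaussian matrix remains Gaussian. Arguments such as that of [4] rest on invariance of this kind. It fails after a solve, because the returned vector depends on the whole matrix. We compute the resulting change of measure and control it along rank-one directions.

Section 2 defines the model and states an algorithm. Section 3 bounds its cost. Section 4 proves the lower bound and its consequences, including one for square nonlinear systems with a unique nondegenerate root. Section 5 discusses the scope of the results.

## 2. Algorithm

Throughout, $n$ is sufficiently large, $m=\lceil 3n/4\rceil$, $A\in\mathbb R^{m\times n}$ and $F(x)=Ax-b$. Zero equations may be appended to make the system square. Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants, and $P_V$ is the orthogonal projection onto $V$.

### 2.1. Linear solves as the unit of work

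For $\zeta=(u,y)\in\mathbb R^n\times\mathbb R^m$, define the symmetric operator

$$\mathcal J(A)\zeta=(A^Ty,\,Au).$$

**Definition 2.1.** A *call* specifies an integer $q\ge0$, a symmetric $H\in\mathbb R^{q\times q}$, a matrix $\Gamma\in\mathbb R^{(n+m)\times q}$ and vectors $r,\zeta_0$. It concerns the system

$$Hp+\Gamma^T\mathcal J(A)\zeta=r,\qquad \zeta=\zeta_0+\Gamma p. \tag{2.1}$$

If $K(A)=H+\Gamma^T\mathcal J(A)\Gamma$ is singular, the answer is "singular". Otherwise the answer is the exact pair $(p,\mathcal J(A)\zeta)$.

A *method* knows $b$ and has a random seed independent of $(A,b)$. It chooses its calls and its output $\hat x\in\Omega$ by arbitrary Borel functions of $b$, the seed and the previous answers.

**Remark 2.1.** The case $q=0$ gives products with $A$ and $A^T$. Taking $\Gamma=I$, $\zeta_0=0$ and $H=\operatorname{diag}(W,-E)$ gives

$$Wu+A^Ty=r_1,\qquad Au-Ey=r_2.$$

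With $E=0$, this includes weighted projections and the Newton systems of interior-point methods. With $E=I$, it solves a system with matrix $A^TA+W$, such as the scaled Newton system in [14].

Choosing the columns of $\Gamma$ to be coordinate vectors fixes any set of variables. Thus a basis solve, an active-set solve, a gradient $A^T(Ax-b)$, or the product needed for one conjugate gradient step each costs one call. Finally, $m$ calls reveal all of $A$.

### 2.2. Properties of Gaussian systems

**Definition 2.2.** Let $0<\eta\le1$. A random pair $(A,b)$ is a *Gaussian system of tolerance $\eta$* if $A$ has independent $N(0,1)$ entries and

$$b=A(\bar x+d)+\omega,\qquad \|d\|,\|\omega\|\le\eta n^{-5}.$$

Here $\bar x\in\Omega$ is independent of $A$ and has at most $n/100$ nonzero components.

Let $N(n,\eta)$ be the least number of calls with which a single method attains $\|F(\hat x)\|\le\eta$ with probability at least $1/2$ on every such system.

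We use two standard estimates. For an $s\times s'$ standard Gaussian matrix with $s\ge s'$, all singular values lie in

$$[\sqrt s-\sqrt{s'}-t,\ \sqrt s+\sqrt{s'}+t] \tag{2.2}$$

with probability at least $1-2e^{-t^2/2}$; see [8]. For a closed convex cone $\mathcal C\subset\mathbb R^n$ and a standard Gaussian vector $g$, Gordon's theorem [11] (see also [5]) gives

$$\min_{z\in\mathcal C,\ \|z\|=1}\|Az\|\ge\sqrt{m-1}-\mathbb E\|P_{\mathcal C}g\|-t \tag{2.3}$$

with probability at least $1-e^{-t^2/2}$.

**Lemma 2.1.** *With probability at least $1-e^{-cn}$, a Gaussian system has the following properties.*

1. *$\frac1{10}\sqrt n\,\|y\|\le\|A^Ty\|\le2\sqrt n\,\|y\|$ for all $y$.*
2. *$\|A(x-\bar x)\|\ge\frac1{10}\sqrt n\,\|x-\bar x\|$ for all $x\in\Omega$.*
3. *For every unit vector $y$, at least $n/8$ indices satisfy $|(A^Ty)_i|\ge n^{-8}$.*

*Proof.* Part (1) follows from (2.2). For (2), apply (2.3) to the cone of vectors that are nonnegative outside the support of $\bar x$. This cone satisfies $\mathbb E\|P_{\mathcal C}g\|^2\le0.505n$.

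For (3), take an $n^{-9}$-net of the unit sphere with at most $(3n^9)^m$ points. If (1) holds and (3) fails, then for some net point $y$ at least $7n/8$ entries of $A^Ty$ have modulus at most $2n^{-8}$. The probability of this is at most

$$(3n^9)^m\,2^n(2n^{-8})^{7n/8}\le e^{-n}.\qquad\square$$

### 2.3. An active-set algorithm with a gradient safeguard

Each stage divides an error bound by $n$. The selection of several indices by the size of the gradient is borrowed from greedy sparse recovery [17].

**Algorithm 1.**

*Initialization step*

Choose $\eta\in(0,1]$ and $\gamma\in(0,1)$. Set $s=\lceil n^{1-\gamma}\rceil$, $L=\lceil16/\gamma\rceil$, $x=0$ and $\Delta=\sqrt n$.

*Main step*

1. If $3\sqrt n\,\Delta\le\eta$, return $x$.
2. Set $S=\{i:x_i>2\Delta\}$.
3. Repeat $L$ times: minimize $\|Au-b\|$ over vectors $u$ supported on $S$, and add to $S$ the $s$ indices outside it with largest $|(A^T(b-Au))_i|$.
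4. Solve the least-squares problem once more and set $x'=P_\Omega u$.
5. If all these solves were nonsingular and $\|F(x')\|\le\Delta/(20\sqrt n)$, set $x=x'$. Otherwise perform $\lceil800\log(2n)\rceil$ steps
$$x\leftarrow P_\Omega\Big(x-\frac1{4n}A^TF(x)\Big).$$
6. Replace $\Delta$ by $\Delta/n$ and go to Step 1.

A singular answer in Step 3 or 4 sends the algorithm directly to the gradient steps.

## 3. Global Convergence Analysis

In this section $\gamma$ is fixed and $n\ge n_0(\gamma)$. Put $\rho=n^{-\gamma/3}$. Call $S$ *admissible* if it is obtained by adding at most $(L+1)s$ indices to a set $\{i:\bar x_i>\tau\}$ with $\tau>0$. Let $\Pi_S$ be the projection onto $(\operatorname{range}A_S)^\perp$.

**Lemma 3.1.** *With probability $1-o(1)$, every admissible $S$ and every $J$ disjoint from $S$ with $|J|\le2s$ satisfy*

$$\sigma_{\min}(A_S)\ge\tfrac12\sqrt n,\qquad 
\Big\|\frac{A_J^T\Pi_SA_J}{m-|S|}-I\Big\|\le\rho. \tag{3.1}$$

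*Proof.* Condition on $\bar x$. There are $\exp(O_\gamma(s\log n))$ pairs $(S,J)$, and $|S|\le n/50$. Given $A_S$, the matrix $\Pi_SA_J$ is standard Gaussian in a space of dimension $m-|S|$. By (2.2), each pair fails with probability at most $4e^{-c\rho^2n}$. Since $s\log n=o(\rho^2n)$, a union bound applies. □

**Theorem 3.2.** *On a Gaussian system of tolerance $\eta$, Algorithm 1 returns $x\in\Omega$ with $\|F(x)\|\le\eta$ after at most*

$$C_\gamma\Big(\frac{\log(1/\eta)}{\log n}+n^\gamma\log n\Big)$$

*calls, with probability $1-o(1)$.*

*Proof.* Assume the conclusions of Lemmas 2.1 and 3.1, and put $\bar\omega=b-A\bar x$. Then $\|\bar\omega\|\le\eta n^{-4}$. In each stage that passes Step 1, this gives $\|\bar\omega\|\le\Delta n^{-3}$.

We first show that $\|x-\bar x\|\le\Delta$ is preserved. If $x'$ is accepted, Lemma 2.1(2) gives $\|x'-\bar x\|\le\Delta/n$. For $z=x-\bar x$, the same lemma gives

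$$\Big\|z-\frac{A^TAz}{4n}\Big\|^2\le\|z\|^2-\frac{\|Az\|^2}{4n}\le\Big(1-\frac1{400}\Big)\|z\|^2.$$

A gradient step therefore leaves an error of at most $(1-1/800)\|z\|+\|\bar\omega\|/(2\sqrt n)$. So the safeguard also reaches $\Delta/n$. The output has residual at most $\eta$, and there are at most $3+\log(1/\eta)/\log n$ stages.

Call a stage *crowded* if more than $s$ components of $\bar x$ lie in $(\Delta n^{-4},3\Delta]$. Each component lies in at most five such intervals. Hence at most $n^\gamma$ stages are crowded. It remains to show that $x'$ is accepted in every other stage.

In such a stage, Step 2 gives

$$\{i:\bar x_i>3\Delta\}\subset S\subset\{i:\bar x_i>\Delta\},$$

so every set used is admissible. Let $z$ consist of the components of $\bar x$ outside the current $S$ that exceed $\Delta n^{-4}$. Its support $J_0$ has at most $s$ elements, and

$$b-Au=\Pi_S(Az+\omega'),\qquad\|\omega'\|\le3\Delta n^{-3}.$$

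Put $g=A^T(b-Au)/(m-|S|)$, and let $J_1$ be the selected indices. By (3.1),

$$\|(g-z)_{J_0\cup J_1}\|\le\rho\|z\|+\Delta n^{-3}.$$

The selection rule gives $\|g_{J_0\setminus J_1}\|\le\|g_{J_1\setminus J_0}\|$. Consequently

$$\|z_{J_0\setminus J_1}\|\le2\rho\|z\|+2\Delta n^{-3}.$$

Initially $\|z\|\le3\Delta\sqrt n$, and $(2\rho)^L\le n^{-4}$. After Step 3 we thus have $\|z\|\le5\Delta n^{-3}$. The first inequality in (3.1) now yields $\|u-\bar x\|\le C\Delta n^{-3}$. Projection does not increase this error, so $x'$ passes the test. □

## 4. Limits of the Local Convergence

### 4.1. A nearly degenerate root

Set

$$k=\lfloor n/100\rfloor,\qquad\varepsilon=n^{-50},\qquad0<\delta\le\varepsilon^{k+1}.$$

Independently of each other and of the Gaussian matrix $A$, choose indices $i_1,\dots,i_k$ uniformly in $\{1,\dots,n\}$, numbers $\xi_1,\dots,\xi_k$ uniformly in $[1,2]$, and $\omega$ uniformly in the ball of radius $\delta$ in $\mathbb R^m$. Define

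$$\bar x=\sum_{l=1}^k\varepsilon^l\xi_le_{i_l},\qquad x=\bar x+2\delta\mathbf 1,\qquad b=Ax+\omega. \tag{4.1}$$

We call $(i_l,\xi_l)$ *level $l$*. This is a Gaussian system of tolerance $\eta$ whenever $2\delta\sqrt n\le\eta n^{-5}$. Under Lemma 2.1(1), the point $x+A^+\omega$ is a root in $[\delta,1-\delta]^n$.

Fix a method making $T$ calls, where $T+1\le n/200$. Append a product call with $\zeta_0=(\hat x,0)$. For each nonsingular call write

$$G=\Gamma K(A)^{-1}\Gamma^T=\begin{pmatrix}Q&M\\M^T&N\end{pmatrix},$$

with $G=0$ when $q=0$.

We enlarge each call to a *round* of four calls. Let $U_t$ and $Y_t$ be the spans of all the vectors $u$ and $y$ obtained in the first $t$ rounds. The three additional calls in round $t$ use the same $H,\Gamma$, take $\zeta_0=0$, and have right-hand sides

$$\Gamma^T(g_1,0),\qquad\Gamma^T(g_2,0),\qquad\Gamma^T(0,g_3).$$

Here $g_1,g_2$ are projections of fresh standard Gaussian vectors onto $U_{t-1}^\perp$, and $g_3$ is such a projection onto $Y_{t-1}^\perp$. Thus, in a nonsingular round,

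$$Qg_1,\ Qg_2,\ Mg_3\in U_t. \tag{4.2}$$

The method ignores the additional answers.

Let $\mathcal H_t$ consist of $b$, the seed, the auxiliary Gaussian vectors and the answers of the first $t$ rounds. Apart from a null set, the matrices consistent with $\mathcal H_t$ form the affine space

$$\mathcal F_t=A+\{B:\ BU_t=0,\ B^TY_t=0\}.$$

For unit vectors $h\in\mathbb R^n$ and $a\in\mathbb R^m$, the nonzero eigenvalues of $\mathcal J(ah^T)G$ are among the possibly complex numbers

$$\kappa_\pm(h,a)=h^TMa\pm\sqrt{(h^TQh)(a^TNa)}. \tag{4.3}$$

In particular,

$$\det K(A+\sigma ah^T)=\det K(A)\,(1+\sigma\kappa_+)(1+\sigma\kappa_-). \tag{4.4}$$

### 4.2. The conditional distribution after exact solves

**Lemma 4.1.** *Given $\mathcal H_t$, the matrix and the levels have a density proportional to*

$$e^{-\|A\|_F^2/2}\,w_t(A)\,\mathbf 1\{\|b-Ax\|\le\delta\} \tag{4.5}$$

*with respect to Lebesgue measure on $\mathcal F_t$ times the original law of the levels. The function $w_t$ does not depend on the levels. For a matrix $A$ producing these answers, and unit vectors $h\perp U_t$, $a\perp Y_t$,*

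$$w_t(A+\sigma ah^T)=w_t(A)\Big|\prod_\kappa(1+\sigma\kappa)\Big|. \tag{4.6}$$

*The product is a real polynomial with at most $8t$ factors. Each $\kappa$ is one of the numbers (4.3), evaluated at $A$, for one of the first $t$ rounds.*

*Proof.* Fix $b$ and all the seeds. Before any call, (4.5) holds with $w_0=1$. It suffices to disintegrate Lebesgue measure on an affine space $A_*+\mathcal V$ over the answers to one fixed call.

If $\det K$ vanishes identically on this space, the call reveals nothing. Otherwise its zero set is null. Off that set, the answer map

$$\Phi(A)=(p,v),\qquad v=\mathcal J(A)\zeta,$$

is rational. Its fiber through $A$ is the nonsingular part of $A+\{B\in\mathcal V:\mathcal J(B)\zeta=0\}$.

Let $\mathcal T=\{\mathcal J(B)\zeta:B\in\mathcal V\}$. This space is constant along the fiber. Differentiate (2.1) in the direction $B$, and put $f=\mathcal J(B)\zeta$. We obtain

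$$dp=-K^{-1}\Gamma^Tf,\qquad d\zeta=-Gf,\qquad dv=f+\mathcal J(A)d\zeta. \tag{4.7}$$

Thus $d\Phi_A$ is the composition of $B\mapsto f$ with an injective map $L_A$ on $\mathcal T$.

Discard the null set on which $\dim\mathcal T$ is not maximal. The image of the remainder is semialgebraic, and is a smooth manifold outside a subset of smaller dimension. The preimage of that subset is null, because $\Phi$ has constant rank. On almost every fiber, all the maps $L_A$ therefore have the same range, namely the tangent space of the image.

By the coarea formula, the conditional density is inversely proportional to the normal Jacobian of $\Phi$. Its ratio at two points $A'$ and $A$ of one fiber is $|\det(L_{A'}^{-1}L_A)|$. By (4.7),

$$L_{A'}^{-1}L_A=\big(I+\mathcal J(A'-A)G(A)\big)\big|_{\mathcal T}.$$

In particular, $\mathcal T$ is invariant under the operator on the right. For $A'-A=\sigma ah^T$, the determinant of this restriction is a product of at most two factors $1+\sigma\kappa_\pm$. Multiplying over the $4t$ calls proves the lemma. □

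The next lemma shows that $w_t$ varies slowly on a polynomially small scale, however ill-conditioned the calls are. Its last step is the randomized range-finding argument of [12].

**Lemma 4.2.** *With probability $1-O(n^{-2})$, every nonsingular round $t$ satisfies*

$$|\kappa_\pm(h,a)|\le n^{16}\quad\text{for all unit }h\perp U_t,\ a\perp Y_t. \tag{4.8}$$

*Proof.* We first show that a probability density proportional to $e^{-\sigma^2/2}|P(\sigma)|$, with $P$ a real polynomial of degree at most $n$, is bounded by $14n^2$. Given $\sigma_0$, take the unit interval $I$ starting at $\sigma_0$ and directed towards zero. On $I$ we have $\sigma^2\le\sigma_0^2+1$. Markov's polynomial inequality gives $\max_I|P'|\le2n^2\max_I|P|$, and hence $\int_I|P|\ge|P(\sigma_0)|/(8n^2)$. The bound follows.

Condition on $\mathcal H_{t-1}$ and on the levels. Put

$$V=(U_{t-1}+\operatorname{span}x)^\perp,\qquad W=Y_{t-1}^\perp.$$

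Fix unit vectors $h\in V$ and $a\in W$. Condition further on the line through $A$ with direction $ah^T$, and parametrize it by $\sigma=a^TAh$. The indicator in (4.5) is constant on this line, so the density bound applies.

By (4.4), $|\kappa_\pm|>n^9$ requires $\sigma$ to lie within $n^{-9}$ of a complex zero of $\det K$ on the line. There are at most two such zeros. The probability is therefore at most $56n^{-7}$.

Apply this to orthonormal bases of $V$ and $W$, together with the normalized sums of pairs of basis vectors. There are at most $n^4$ pairs $(h,a)$ per round. Put

$$M'=P_VMP_W,\qquad Q'=P_VQP_V,\qquad N'=P_WNP_W.$$

By (4.3) and polarization, with probability $1-O(n^{-2})$ all rounds satisfy

$$\|M'\|\le n^{10},\qquad\|Q'\|\,\|N'\|\le4n^{20}. \tag{4.9}$$

It remains to remove the condition $h\perp x$. Suppose that $X=X'+X''$ with $\operatorname{rank}X''\le d\le2$. Let $g$ have $d$ standard Gaussian columns in the domain of $X$, independent of these matrices. Write $X''=X''RR^T$, where $R$ has $d$ orthonormal columns. With probability $1-O(n^{-3})$,

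$$\|g\|\le n,\qquad\sigma_{\min}(R^Tg)\ge n^{-3}.$$

Every unit $h$ with $h^TXg=0$ then satisfies

$$\|h^TX''\|\le n^3\|h^TX''g\|=n^3\|h^TX'g\|\le n^4\|X'\|.$$

Thus $\|h^TX\|\le n^5\|X'\|$.

The matrix $P_{U_{t-1}^\perp}MP_W$ differs from $M'$ by rank at most one. The compression of $Q$ to $U_{t-1}^\perp$ differs from $Q'$ by rank at most two. The fresh Gaussian vectors of round $t$ are independent of both. By (4.2), the preceding estimate applies to every unit $h\perp U_t$. Together with (4.9), it gives

$$|h^TMa|\le n^{15},\qquad|h^TQh|\,|a^TNa|\le4n^{25}.$$

A union bound over the rounds proves (4.8). □

Let $\mathcal E$ be the event that the conclusions of Lemmas 2.1 and 4.2 hold and that every $\xi_l$ lies in $[1+n^{-3},2-n^{-3}]$. Then $\mathbb P(\mathcal E^c)\le1/n$.

### 4.3. Levels that hide all smaller levels

Put $\lambda=n^{-18}$ and $E_l=\operatorname{span}\{e_{i_1},\dots,e_{i_l}\}$. For a subspace $Y\subset\mathbb R^m$, consider the quadratic form

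$$y\longmapsto\sum_{r=1}^l(y^TAe_{i_r})^2,\qquad y\in Y. \tag{4.10}$$

Let $\mu(Y,A,l)$ be its least eigenvalue, with $\mu=\infty$ if $Y=0$.

**Definition 4.1.** Level $j$ is a *screen* for round $t$ if

$$\operatorname{dist}(e_{i_j},U_t+E_{j-1})\ge\tfrac14,\qquad\mu(Y_t,A,j-1)\ge\lambda.$$

Set $j_0=1$, which is a screen for round zero. Let $j_{t+1}$ be the first screen for round $t+1$ in $(j_t,k)$, or $k$ if there is none. Since $A^T$ is known on $Y_t$, the event $\{j_t=j\}$ is determined by $\mathcal H_t$ and $i_1,\dots,i_j$.

Suppose that $j_t=j<k$. Call the levels beyond $j$ the *tail*, and put

$$z=\sum_{l>j}\varepsilon^l\xi_le_{i_l},\qquad\|z\|\le4\varepsilon^{j+1}.$$

We remove the tail by a change of variables that preserves $b$ and all the answers.

Let $h$ be the normalized projection of $e_{i_j}$ onto $(U_t+E_{j-1})^\perp$. Let $\alpha(z)\in\mathbb R^{j-1}$ be the vector of least norm for which

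$$\tilde z=z-\sum_{l<j}\alpha_l(z)e_{i_l}\quad\text{satisfies}\quad A\tilde z\perp Y_t.$$

The second screen condition ensures that it exists. It is a linear function of $P_{Y_t}Az$, and is the same for every matrix in $\mathcal F_t$. Define

$$\xi_l^0=\xi_l+\varepsilon^{-l}\alpha_l(z)\quad(l<j),\qquad\xi_j^0=\xi_j,$$

$$x^0=x-\tilde z=2\delta\mathbf 1+\sum_{l\le j}\varepsilon^l\xi_l^0e_{i_l}.$$

The first screen condition gives

$$\theta:=h^Tx^0=2\delta h^T\mathbf 1+\varepsilon^j\xi_jh^Te_{i_j}\ge\varepsilon^j/5. \tag{4.11}$$

Finally, put $A^0=A+A\tilde zh^T/\theta$. Then $A^0\in\mathcal F_t$ and $A^0x^0=Ax$. Since $h^T\tilde z=h^Tz$, the inverse transformation is

$$A=A^0+ah^T,\qquad a=-\frac{A^0\tilde z}{\theta+h^Tz}. \tag{4.12}$$

Fixing

$$\mathcal D=(\mathcal H_t,\ i_1,\dots,i_j,\ A^0,\ \xi^0_1,\dots,\xi^0_j)$$

leaves a family of instances parametrized by the tail. Call $\mathcal D$ *regular* if this family contains an instance in $\mathcal E$ producing $\mathcal H_t$.

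**Lemma 4.3.** *Given a regular $\mathcal D$, the tail has density at most $2$ with respect to its original law. Every member of the family satisfies $\|A-A^0\|\le n^{12}\varepsilon$. Moreover $\|A^0\|\le3\sqrt n$, and $A^0$ satisfies Lemma 2.1(3) with threshold $n^{-8}/2$.*

*Proof.* The instance in $\mathcal E$ shows that $\|P_{Y_t}A\|\le2\sqrt n$. Thus, for every tail,

$$\|\alpha(z)\|\le2\sqrt n\,\lambda^{-1/2}\|z\|,\qquad
\|\tilde z\|/\theta\le n^{11}\varepsilon,\qquad
|\xi_l^0-\xi_l|\le n^{11}\varepsilon.$$

Applying these bounds first to that instance, and then in (4.12), proves the assertions about the matrices.

For a fixed tail, the change in $(\xi_1,\dots,\xi_j)$ is a translation that leaves $\theta$ unchanged. The change in $A$ is affine on $\mathcal F_t$. Its linear part is $B\mapsto B+B\tilde zh^T/\theta$, with determinant $(1+h^Tz/\theta)^{m-\dim Y_t}$.

The indicator in (4.5) is constant on the family, because $Ax=A^0x^0$. The conditional density of the tail is therefore proportional to

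$$e^{-\|A\|_F^2/2}\,w_t(A)\,(1+h^Tz/\theta)^{-(m-\dim Y_t)}\,
\mathbf 1\{\xi_1,\dots,\xi_j\in[1,2]\}.$$

Compare each factor with its value at the instance in $\mathcal E$. The last factor always equals one. The first and third vary b a factor $1+o(1)$.

Two matrices in the family differ by $a'h^T$, where $a'\perp Y_t$ and $\|a'\|\le2n^{12}\varepsilon$. By (4.6) and (4.8), the second factor varies by $1+O(n^{29}\varepsilon)$. The normalized density is thus uniformly $1+o(1)$. □

### 4.4. The progress made in one round

**Lemma 4.4.** $\ \mathbb E[j_{T+1}\mathbf 1_{\mathcal E}]\le C(T+1)$.

*Proof.* Let $\mu_1,\mu_2,\dots$ be the eigenvalues of (4.10), and define

$$\Psi(Y,A,l)=\sum_i\log\frac{n^3}{\mu_i+\lambda},\qquad
\Psi_t=\Psi(Y_t,A,j_t-1).$$

If $\|A\|\le3\sqrt n$ and $l\le k$, each summand lies in $[0,21\log n]$. The function $\Psi$ is nonincreasing in $l$. If $Y\subset Y'$ has codimension $d$, interlacing gives

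$$\Psi(Y,A,l)\le\Psi(Y',A,l)\le\Psi(Y,A,l)+21d\log n. \tag{4.13}$$

We shall construct $X_t\ge0$ with $\mathbb E[X_t\mathbf 1_{\mathcal E}]\le C$ such that, on $\mathcal E$,

$$j_{t+1}-j_t\le X_t+16\,\frac{\Psi_t-\Psi_{t+1}}{\log n}. \tag{4.14}$$

Summing proves the lemma, since $\Psi_0=0$ and $\Psi_{T+1}\ge0$.

On $\mathcal E$, (4.13) always gives

$$\Psi_{t+1}\le\Psi_t+84\log n. \tag{4.15}$$

This settles the case $j_t=k$. Suppose that $j_t=j<k$, and condition on a regular $\mathcal D$. By Lemma 4.3, we may bound the mean of $X_t$ under the original law of the tail, at the cost of a factor two.

*Step 1: the form of the next answers.* The four calls of round $t+1$ are fixed by the conditioning. If $\det K$ vanishes identically on $\mathcal F_t$, set $G^0=0$ and $\zeta^0=0$ below. Otherwise $K(A^0)$ is almost surely nonsingular, because $A^0$ has an absolutely continuous law on $\mathcal F_t$.

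Let a superscript $0$ denote quantities computed from $A^0$. Subtracting the two instances of (2.1) and using (4.12) gives, for each call,

$$\zeta=\zeta^0-(a^Ty)\,G^0(h,0)-(h^Tu)\,G^0(0,a). \tag{4.16}$$

Define

$$Z=\operatorname{span}\{u_1^0,\dots,u_4^0,Q^0h\}+\operatorname{range}M^0,$$

$$Y^+=Y_t+\operatorname{span}\{y_1^0,\dots,y_4^0,(M^0)^Th\},$$

and the linear map $\mathcal Nz=P_{(Y^+)^\perp}N^0A^0\tilde z$. None of $Z$, $Y^+$ and $\mathcal N$ depends on the tail. By (4.16),

$$U_{t+1}\subset U_t+Z,\qquad\dim Z\le m+5,\qquad
Y_{t+1}\subset Y':=Y^++\operatorname{span}\{\mathcal Nz\}. \tag{4.17}$$

*Step 2: a few levels nearly determine $Y'$.* If $A^0z=0$, then $\tilde z=z$ and $\mathcal Nz=0$. So the rows of $\mathcal N$ lie in the row space of $A^0$.

Let $v$ be a leading unit left singular vector of $\mathcal N$. Then $\mathcal N^Tv=(A^0)^Ty$ for some $y$ with $\|y\|\ge\|\mathcal N\|/(3\sqrt n)$. By Lemma 4.3, at least $n/8$ indices satisfy

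$$|v^T\mathcal Ne_i|\ge n^{-9}\|\mathcal N\|.$$

Let $\ell$ be the first level in $(j,k]$ with such an index, or $k$ if there is none. Then $\mathbb E(\ell-j)\le8$. Write $z'$ for the part of $z$ up to level $\ell$. Let $\mathcal B$ be the event that $\ell<k$ and

$$|v^T\mathcal Nz'|<n^{-10}\varepsilon^\ell\|\mathcal N\|.$$

Given the indices and the earlier coefficients, $\mathcal B$ confines $\xi_\ell$ to an interval of length at most $2/n$. Thus $\mathbb P(\mathcal B)\le2/n$.

Put $\hat Y=Y^++\operatorname{span}\{\mathcal Nz'\}$. We have $\|\mathcal N(z-z')\|\le4\varepsilon^{\ell+1}\|\mathcal N\|$. Outside $\mathcal B$, the spaces $Y'$ and $\hat Y$ therefore have orthonormal bases that differ by at most $8n^{10}\varepsilon$. They coincide if $\ell=k$ or $\mathcal N=0$.

Together with Lemma 4.3, this shows that the eigenvalues of (4.10) for $(Y',A)$ and $(\hat Y,A^0)$ differ by at most $n^{-30}$. Outside $\mathcal B$, for every $l\le k$, we conclude that

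$$\mu(Y_{t+1},A,l)\ge\mu(\hat Y,A^0,l)-\lambda,\qquad
\Psi(Y_{t+1},A,l)\le\Psi(\hat Y,A^0,l)+1. \tag{4.18}$$

*Step 3: reaching the next screen.* Call a level $l\in(\ell,k]$ *useful* in either of the following cases.

- **(a)** $\mu(\hat Y,A^0,l-1)<2\lambda$ and $|\hat y^TA^0e_{i_l}|\ge n^{-8}/2$. Here $\hat y$ is a unit eigenvector for that least eigenvalue, chosen using only the earlier levels.
- **(b)** $\mu(\hat Y,A^0,l-1)\ge2\lambda$ and $\operatorname{dist}(e_{i_l},U_t+Z+E_{l-1})\ge1/4$.

Regard every $l>k$ as useful.

Given the earlier levels, each level is useful with probability at least $1/8$. In case (a), this follows from Lemma 4.3. In case (b), the subspace has dimension at most

$$n/50+m+5+n/100\le4n/5.$$

The squared distances of the coordinate vectors from it thus sum to at least $n/5$. At least $(1/5-1/16)n\ge n/8$ of these distances are at least $1/4$.

Let $\nu_r$ count the useful levels in $(\ell,\ell+r]$, and set

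$$D=\sup_{r\ge0}(r-16\nu_r).$$

The variable $\nu_r$ stochastically dominates a binomial variable with parameters $r$ and $1/8$. Hence

$$\mathbb ED\le\sum_r r\,\mathbb P(\nu_r<r/16)\le C.$$

Now work outside $\mathcal B$. By (4.17) and (4.18), a level of type (b) is a screen for round $t+1$. So the useful levels in $(\ell,j_{t+1})$, say $\nu$ in number, are all of type (a).

Let $R$ be the matrix of (4.10) for $(\hat Y,A^0)$ just before such a level. Adding the level multiplies $\det(R+\lambda I)$ by at least

$$1+\frac{n^{-16}/4}{3\lambda}\ge n.$$

Now $Y_t\subset\hat Y$ has codimension at most six, and $A^T=(A^0)^T$ on $Y_t$. Therefore (4.13) and (4.18) give

$$\Psi_{t+1}\le\Psi_t+(127-\nu)\log n.$$

The definition of $D$ also gives

$$j_{t+1}-j\le(\ell-j)+1+D+16\nu.$$

Thus (4.14) holds with

$$X_t=(\ell-j)+1+D+16\cdot127+k\,\mathbf 1_{\mathcal B}.$$

On $\mathcal B$ it holds by (4.15). This $X_t$ has bounded mean, as required. □

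**Theorem 4.5.** *For the system (4.1), every method making at most $T$ calls satisfies*

$$\mathbb P\big(\|F(\hat x)\|\le n^{-50l}\big)\le\frac{C(T+1)}{l},
\qquad l=1,\dots,\lfloor n/100\rfloor. \tag{4.19}$$

*In particular, if $T\le cn$, then $\|F(\hat x)\|\ge n^{-C(T+1)}$ with probability at least $9/10$.*

*Proof.* The bound is trivial when $T+1>n/200$. Otherwise, suppose that $\mathcal E$ holds and $j=j_{T+1}<l$. Then $j$ is a screen. Its vector $h$ is orthogonal to $\hat x$, because the appended call places $\hat x$ in $U_{T+1}$. By (4.11),

$$\|\hat x-x\|\ge h^Tx=\theta+h^Tz\ge\varepsilon^{l-1}/6.$$

Lemma 2.1 now gives

$$\|F(\hat x)\|\ge\frac{\sqrt n}{10}\Big(\frac{\varepsilon^{l-1}}6-2\delta\sqrt n\Big)-5n\delta>\varepsilon^l.$$

The probability in (4.19) is therefore at most

$$\mathbb P(\mathcal E^c)+\frac{\mathbb E[j_{T+1}\mathbf 1_{\mathcal E}]}l,$$

and Lemma 4.4 applies. For the last assertion, take $l$ to be a sufficiently large constant multiple of $T+1$. □

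**Theorem 4.6.** *For all $0<\eta\le1$,*

$$N(n,\eta)+1\ge c\min\Big\{n,\frac{\log(1/\eta)}{\log n}\Big\}.$$

*For fixed $\gamma\in(0,1)$, $n\ge n_0(\gamma)$ and $\eta\le\exp(-n^\gamma)$,*

$$N(n,\eta)=\Theta_\gamma\Big(\min\Big\{n,\frac{\log(1/\eta)}{\log n}\Big\}\Big).$$

*Proof.* Choose $\delta$ small enough that (4.1) has tolerance $\eta$. Apply (4.19) with

$$l=\min\Big\{k,\Big\lfloor\frac{\log(1/\eta)}{50\log n}\Big\rfloor\Big\},$$

the case $l=0$ being trivial. For the upper bound, use Theorem 3.2 with parameter $\gamma/2$. Alternatively, read $A$ in $m$ calls and minimize $\|F\|$ over $\Omega$. □

**Corollary 4.7.** *Consider systems $Ax=b$ with $m=\lceil3n/4\rceil$ equations and a root in $[n^{-n},1-n^{-n}]^n$. The number of calls needed to find a root in $\Omega$, with probability at least $1/2$ on every such system, is $\Theta(n)$. This remains true if $\sigma_{\max}(A)/\sigma_{\min}(A)\le20$.*

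*Proof.* Take $\delta=\varepsilon^{k+1}\ge n^{-n}$. By Lemma 2.1(1), the system (4.1) belongs to the stated class with probability at least $1-e^{-cn}$. Apply (4.19) with $l=k$. □

The obstruction also occurs at a root where Newton's method converges quadratically. Write $\circ$ for the componentwise product, and consider the square cubic system

$$\tilde F(x,y)=\begin{pmatrix}Ax-b\\x\circ(\mathbf 1-x)\circ A^Ty+2x-\mathbf 1\end{pmatrix}=0,
\qquad(x,y)\in\Omega\times\mathbb R^m. \tag{4.20}$$

**Corollary 4.8.** *With $(A,b)$ as in (4.1), the system (4.20) has, with probability at least $1-e^{-cn}$, a unique root, which is interior and has a nonsingular Jacobian. Suppose that a randomized method accesses $A$ through values of $\tilde F$, products with its Jacobian or the transpose, and exact Newton steps at interior points. To attain $\|\tilde F\|\le n^{-n/2}$ at a feasible point with probability $1/2$, it needs $\Omega(n)$ of these operations.*

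*Proof.* The second block cannot vanish if some $x_i\in\{0,1\}$. In the interior, (4.20) is the optimality system for maximizing the strictly concave function $\sum_i\log(x_i(1-x_i))$ subject to $Ax=b$. Under Lemma 2.1(1), the matrix $A$ has full row rank and an interior solution of $Ax=b$ exists. This gives existence, uniqueness and nonsingularity.

Each listed operation costs at most two calls. For a Newton step, first compute $Ax$ and $A^Ty$. Then divide the $i$th equation of the second block by $x_i(1-x_i)$, which gives a symmetric saddle-point system. Finally, $\|\tilde F(x,y)\|\ge\|Ax-b\|$ and $n^{-n/2}\le\varepsilon^k$. Apply (4.19). □

## 5. Concluding Remarks

Theorem 4.5 limits what an asymptotic superlinear rate can guarantee. For a number of solves proportional to the dimension, every method in the model gains only $O(\log n)$ digits per solve. On the same systems, the projected gradient steps in the proof of Theorem 3.2 already reduce the error by a constant factor per call, down to the noise level. Corollary 4.7 also rules out any bound of $o(n)$ solves that is independent of the distance to the boundary, even for randomized methods.

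The results count accesses to real data and are not running-time bounds. A conjugate gradient path is charged one call per step, although its exact endpoint may be obtained in a single call. A factorization is charged once for each right-hand side. The worst-case randomized number of solves at inverse-polynomial accuracy is not determined here.
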